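# Ideal Noise Against Pattern Matching Attacks of Every Length over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern matching adversary searches a data trace for $l$ given symbols in order, each within distance $h$ of the previous one. Over an alphabet of size $r$, any noise gives some pattern a probability of at most $h^{l-1}/r^l$ of starting at a given position. We ask whether one stationary noise can attain this value for every pattern of every length. A first-order Markov chain can do so only when $h$ divides $r$. We prove that, for each $h\ge2$, such a noise nevertheless exists for all sufficiently large $r$. Any $h$ consecutive symbols of this noise are distinct, yet it is exactly i.i.d. uniform when read with independent steps uniform on $\{1,\dots,h\}$. For each such fixed alphabet, the shortest sequence containing all length-$l$ patterns has length $(r/h)^l$ up to a factor $O(l^2)$. The threshold on $r$ is not explicit, and smaller alphabets whose size is not a multiple of $h$ remain open.

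## I. Introduction

An anonymized data trace can be linked to its owner through a pattern that no other trace contains. Guan et al. [1] defend against this attack by overwriting samples with noise, so that each possible pattern appears in many traces. Their noise is a De Bruijn superstring, which contains every length-$l$ word contiguously and has length $r^l+l-1$.

The adversary of [1], however, accepts gaps of up to $h$. A single position can therefore start $h^{l-1}$ patterns, which suggests a superstring of length about $(r/h)^l$. Neither obvious approach achieves this. Uniform i.i.d. noise loses a constant factor at every symbol of a constant pattern. A periodic construction works when $h$ divides $r$, but rounding the alphabet up gives the base $\lceil r/h\rceil$. For a fixed alphabet, both losses are exponential in $l$.

This leads to our question: *over a fixed alphabet, is there one noise that loses nothing, for any pattern of any length?* We call such a noise *ideal*. It must never repeat a symbol within a window of $h$ positions, and this constraint must be undetectable by a reader who skips at random.

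Our results are as follows.

- A first-order Markov chain can be ideal only if $h$ divides $r$ (Section III).
- For every $h\ge2$, an ideal noise exists for all sufficiently large $r$, with no divisibility condition (Section IV). This is the main result.
- The shortest superstring with gaps grows at the exponential rate $r/h$ if and only if an ideal noise exists. In that case we also find, up to a factor $O(l)$, the trace length at which the replaced samples alone give a prescribed privacy level (Section V).

## II. Related Work

De Bruijn sequences for a fixed non-contiguous window are studied in [2], [3]. Here the window may vary with the pattern. Day et al. [4] study the complexity of deciding whether a given word contains all patterns under gap constraints. For $k$-radius sequences, which bring every pair or $t$-subset of symbols close together, the counting bound is asymptotically tight [5], [6]. Those results fix the size of the subset and let the alphabet grow. They do not determine growth rates over a fixed alphabet.

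Grimmett, Liggett and Richthammer [7] embed long words with bounded gaps in an i.i.d. binary sequence and show that the constant word is the least likely. We optimize over the law of the sequence. Dekking and Liardet [8] show that the law of a stationary scenery is determined by the law of its record along an asymmetric nearest-neighbor walk. For the walk used here, an ideal noise and the i.i.d. scenery have identically distributed records.

The closest result in spirit is the finitely dependent coloring of Holroyd and Liggett [9], which also reconciles proper coloring with an exact independence property. Our independence requirement is different, and we do not use their construction. Our centering of letters follows the idea of the Hoeffding decomposition [10]. Our positivity proof is an induction on ratios, as in proofs of the local lemma and of Dobrushin's criterion [11].

## III. System Model, Definitions, and Metrics

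Fix $h\ge2$ and an alphabet $\mathcal R$ of size $r\ge h$. Write $\phi(x)=x+x^2+\dots+x^h$.

**Definition 1.** An *occurrence* of the pattern $Q=q_1\cdots q_l$ in a sequence $w$ is a list of positions $i_1<\dots<i_l$ with $w_{i_j}=q_j$ and $i_{j+1}-i_j\le h$. Let $f_h(r,l)$ be the least length of a word in which all $r^l$ patterns occur.

**Obfuscation Mechanism:** As in [1], each of the $m$ samples of a trace is replaced independently with probability $p\in(0,1]$. The designer chooses the replacement symbols.

**Privacy Metric:** Let $\epsilon$ be the minimum, over patterns of length $l$, of the probability of an occurrence that uses only replaced samples. This guarantees $\epsilon$-privacy in the sense of [1], whatever the data. The first two theorems of [1] are lower bounds on this quantity.

At most $h^{l-1}$ patterns start at any one position. The following requirement is therefore the strongest that can hold for all patterns.

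**Definition 2.** A stationary random sequence $A_1,A_2,\dots$ over $\mathcal R$ is an *ideal noise* if, for every $l\ge1$, every pattern of length $l$ has an occurrence starting at position 1 with probability $h^{l-1}/r^l$.

A *collision* is a pair of equal letters at distance less than $h$. A word without collisions is *proper*. The *reader* starts at position 1 and takes i.i.d. steps uniform on $\{1,\dots,h\}$, independently of the sequence. The letters it visits form the *record*.

**Lemma 1.** A stationary sequence is ideal if and only if it is almost surely proper and its record is i.i.d. uniform. If any random sequence, stationary or not, has these two properties, then an ideal noise exists.

*Proof.* Let $N_Q$ count the occurrences of $Q$ starting at position 1. Then $\sum_QN_Q=h^{l-1}$, and the record begins with $Q$ with probability $\mathbb E[N_Q]/h^{l-1}$. Properness gives $N_Q\le1$, which proves sufficiency. Conversely, an ideal noise has $\sum_Q\mathbb P(N_Q\ge1)=\sum_Q\mathbb E[N_Q]$, so $N_Q\le1$ almost surely. Its record is thus uniform, and the case $l=2$ with stationarity gives properness.

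Both properties persist when the sequence is viewed from the reader's $k$th position $S_k$. Since the walk is aperiodic, the total variation distance between $S_k$ and $S_k+1$ tends to zero. Any weak limit point of these shifted laws is therefore stationary and has both properties. ∎

**Lemma 2.** An ideal noise that is a first-order Markov chain exists if and only if $h$ divides $r$.

*Proof.* If $h$ divides $r$, split $\mathcal R$ into $h$ equal classes. Cycle through the classes from a uniform starting class, drawing a uniform letter from each. The sequence is proper and its record is i.i.d. uniform.

Conversely, let $\Pi$ be the transition matrix of an ideal chain. All entries of $\phi(\Pi)$ equal $h/r$. So $\Pi$ is irreducible, and its nonzero eigenvalues are $h$th roots of unity. Properness gives $\operatorname{tr}\Pi^k=0$ for $1\le k<h$, so all $h$ roots have equal multiplicity. The chain thus has period $h$. Its cyclic classes have equal mass under the uniform distribution, so $h$ divides $r$. ∎

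## IV. Ideal Noise for Large Alphabets

**Theorem 1.** For every $h\ge2$ there is $r_0(h)$ such that an ideal noise exists for every $r\ge r_0(h)$.

We start from the i.i.d. sequence, whose record is correct, and remove its collisions by substitutions that the reader cannot detect. These substitutions have signed coefficients. We then show that every proper word ends up with positive total weight.

### A. Constructions

**Equivalent Series:** A *series* is a sum $F=\sum_wF(w)w$ of finite words with absolutely summable complex coefficients. Series multiply by concatenation, and $1$ denotes the empty word. We identify a distribution on words with its series. Let $U_\Sigma$ be a uniform letter from $\Sigma\subseteq\mathcal R$, and let $U=U_{\mathcal R}$.

A reader entering a word $w$ at position $i\in\{1,\dots,h\}$ produces a record and first lands beyond $w$ at some position $|w|+i'$. Write $F\equiv F'$ if, for each $i$, the two series give the same signed law of the record and $i'$. This relation is preserved by multiplication on either side and by $\ell^1$ limits.

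A *centered letter* is a real combination of letters whose coefficients sum to zero. Write $F\sim F'$ if $\xi F\xi'\equiv\xi F'\xi'$ for all centered letters $\xi,\xi'$. Put $V_x=\sum_{d\ge1}x^dU_\Sigma^{d-1}$. Then

$$V_\zeta\sim V_z\qquad\text{whenever }|\zeta|,|z|<1\text{ and }\phi(\zeta)=\phi(z).\tag{1}$$

Indeed, in $\xi V_x\xi'$ a trajectory that skips either end contributes zero. The trajectories joining the two ends in $n$ steps record $\xi U_\Sigma^{n-1}\xi'$, have total weight $(\phi(x)/h)^n$, and give a uniform $i'$.

The next lemma supplies the coefficients of our substitutions. It is essential that $\beta$ and $K$ do not depend on $\tau$.

**Lemma 3.** There are $\beta\in(0,1/4)$ and $K\ge1$, depending only on $h$, with the following property. For every $\tau\in(0,1)$ and $1\le k<h$ there is a real sequence $(\delta^{(k)}_d)_{d\ge1}$ such that

$$\delta^{(k)}_d=-1\ \ (d\le k),\qquad \delta^{(k)}_d=0\ \ (k<d<h),\qquad \delta^{(k)}_d\ge-1+2\beta\ \ (d\ge h),$$

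and $\sum_d|\delta^{(k)}_d|\le K$. It is a finite linear combination of sequences $\zeta^d-z^d$ with $|\zeta|<1$, $|z|\le\tau$ and $\phi(\zeta)=\phi(z)$.

*Proof.* For $0<t<1$, let $\mathcal S_t$ be the space of real sequences with $\delta_0=0$ and $\delta_{d+1}+\dots+\delta_{d+h}=-t\delta_d$ for $d\ge0$. The values $\delta_1,\dots,\delta_{h-1}$ are free. Subtracting consecutive equations gives

$$\delta_{d+h}=(1-t)\delta_d+t\delta_{d-1}\qquad(d\ge1).\tag{2}$$

A characteristic root satisfies $\phi(x)=-t$. Hence $x\ne1$ and $x^{h+1}=(1-t)x+t$, so the triangle inequality forces $|x|<1$.

The zeros of $\phi$ are simple and include 0. Thus, for $t$ below some $t_1(\tau)$, the characteristic roots are distinct and one of them, $z$, has $|z|\le\tau$. Since $\delta_0=0$, every element of such an $\mathcal S_t$ is a combination of the required form. Let $\mathcal S$ be the span of all the $\mathcal S_t$ with $0<t<1$.

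We first obtain the inequalities within $\mathcal S$. Take the element of $\mathcal S_{1/2}$ with the prescribed first $h-1$ values. It has $\delta_h=k$ and tends to zero. By (2), $\delta_d\ge-1$ for all $d$, with strict inequality when $h$ divides $d$. So $D=\{d\ge h:\delta_d=-1\}$ is finite and contains no multiple of $h$.

Elements of $\mathcal S$ can take arbitrary values on $\{1,\dots,h-1\}\cup D$. Otherwise, some nonzero polynomial $\psi$ with exponents in this set is constant on the $h$ roots of $\phi=-t$, for every small $t$. Writing $\psi(x)=\sum_{i<h}x^i\psi_i(\phi(x))$, we find $\psi_i=0$ for $i\ge1$. Then $h$ divides $\deg\psi$, a contradiction.

Now add a small positive multiple of an element that vanishes on $\{1,\dots,h-1\}$ and equals 1 on $D$. We can then fix $\beta$ and $K$ so that, for every $k$, the resulting sequence has $\inf_{d\ge h}\delta_d\ge-1+3\beta$ and $\ell^1$ norm at most $K-1$.

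Finally, the span of the $\mathcal S_t$ with $t<t_1$ is $\ell^1$-dense in $\mathcal S$. To see this, fix the initial values and let $(\psi_d)$ be a bounded sequence. Each $\delta_d(t)$ is a polynomial in $t$. It decays geometrically in $d$, uniformly in a complex neighborhood of each point of $(0,1)$. Thus $\sum_d\psi_d\delta_d(t)$ is analytic, and if it vanishes on $(0,t_1)$ it vanishes on $(0,1)$. Density follows from the Hahn–Banach theorem.

Approximate our sequences from this smaller span. Then restore their first $h-1$ values by adding a small element of one fixed $\mathcal S_t$ with $t<t_1$. ∎

**Parameters:** Set

$$b=\beta^{-h},\qquad B=96hKb^{h+2},\qquad M=b(1+B)^{h^2},\qquad \tau=\frac1{15M}.$$

Apply Lemma 3. Put $\delta^{(0)}=0$, and $\kappa^{(k)}_d=\delta^{(k)}_d-\delta^{(k-1)}_d$ for $d\ge h$. Choose $\eta\in(0,1/2)$ so small that every $\zeta$ and $z$ in use has modulus at most $e^{-3\eta}$, and

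$$\sum_{d\ge h}|\kappa^{(k)}_d|e^{2\eta d}\le3K.\tag{3}$$

These choices depend only on $h$, as do all constants in $O(\cdot)$. For the rest of this section, $r$ is large, $L=\lfloor\ln r\rfloor$, and $o(1)$ refers to $r\to\infty$, uniformly over words of all lengths.

**Fresh Words and a Norm:** A word is *fresh* if equal letters in it are more than $L$ apart. Let $\Lambda_n^\Sigma$ be the uniform distribution on fresh words of length $n$ over $\Sigma$. Every alphabet $\Sigma$ below omits at most $4L$ letters. Hence each letter we draw has conditional probability at most $1/(r-5L)\le e^{\eta/2}/r$.

Let $\operatorname{cut}(w)$ be the least number of cuts that split $w$ into fresh words. Let $C(w)$ be the set of its collisions, as pairs of positions. Define

$$\omega(w)=r^{-|w|}e^{-\eta|w|}b^{-\operatorname{cut}(w)},\qquad \|F\|=\sum_{n,C}B^{|C|}\max_{|w|=n,\ C(w)=C}\frac{|F(w)|}{\omega(w)}.$$

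This norm dominates the $\ell^1$ norm. A concatenation costs at most one extra cut, and its new collisions lie among at most $h^2$ pairs. Therefore

$$\|FF'\|\le M\|F\|\,\|F'\|.\tag{4}$$

The norm of a *family* of series means the norm of its envelope $w\mapsto\max|F(w)|$, with the maximum taken over the family.

The next lemma stretches a short fresh word into a signed combination of longer ones.

**Lemma 4.** For $1\le k<h$ and $\Sigma$ omitting at most $3L$ letters,

$$\Lambda^\Sigma_{k-1}\ \sim\ \Gamma^\Sigma_k:=\sum_{h\le d\le L/2}\kappa^{(k)}_d\Lambda^\Sigma_{d-1}+E^\Sigma_k.\tag{5}$$

Here $E_k^\Sigma$ is real and supported on words over $\Sigma$ of length at least $h$, and the family $(E^\Sigma_k)$ has norm $o(1)$.

*Proof.* Fix one of the pairs $\zeta,z$, and put $N^\Sigma=\sum_{d\ge1}(\zeta^d-z^d)\Lambda^\Sigma_{d-1}$. Let $\Lambda_{d-1|q}$ be the law under $\Lambda_d^\Sigma$ of the last $d-1$ letters, given that the first is $q$. Its average over $q$ is $\Lambda^\Sigma_{d-1}$, so

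$$\Lambda_d^\Sigma-U_\Sigma\Lambda^\Sigma_{d-1}=\frac1{|\Sigma|}\sum_{q\in\Sigma}(q-U_\Sigma)\Lambda_{d-1|q}.$$

Summing over $d$ and using $V_x=x(1-xU_\Sigma)^{-1}$ gives

$$\sum_{d\ge1}x^d\Lambda^\Sigma_{d-1}=V_x\Big(1+\frac1{|\Sigma|}\sum_q(q-U_\Sigma)\sum_{d\ge1}x^d\Lambda_{d-1|q}\Big).$$

When this series is placed between centered letters, $V_x$ has a centered letter on each side in every term. By (1) we may replace $V_\zeta$ with $V_z$. The two terms coming from the constant 1 then cancel, leaving

$$N^\Sigma\sim V_z\frac1{|\Sigma|}\sum_q(q-U_\Sigma)\big(N^{\Sigma\setminus q}+\Delta^{\Sigma,q}\big),\tag{6}$$

where $\Delta^{\Sigma,q}=\sum_d(\zeta^d-z^d)(\Lambda_{d-1|q}-\Lambda_{d-1}^{\Sigma\setminus q})$. The summands with $d\le L+1$ vanish, so $\|\Delta\|=o(1)$. Also $\|N\|=O(1)$.

Set $N_0^\Sigma=N^\Sigma$. Define $N_{j+1}^\Sigma$ as the right side of (6) with $N_j$ in place of $N$, for $\Sigma$ omitting at most $4L-j-1$ letters. Since $q-U_\Sigma$ is centered, $N_j^\Sigma\sim N^\Sigma$ for every $j$. Using $U_\Sigma\le\frac32U$, $\|U\|\le2$ and (4), we obtain for the families

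$$\|N_{j+1}\|\le2\sum_{d\ge1}(3M\tau)^d\big(\|N_j\|+\|\Delta\|\big)=\tfrac12\big(\|N_j\|+\|\Delta\|\big).$$

Thus $N_L$ has norm $o(1)$. It is supported on words of length at least $L$.

Take the linear combination that produces $\delta^{(k)}-\delta^{(k-1)}$, and take real parts. This shows that $-\Lambda^\Sigma_{k-1}+\sum_{d\ge h}\kappa_d^{(k)}\Lambda^\Sigma_{d-1}$ is $\sim$-equivalent to a family of norm $o(1)$. By (3), the terms with $d>L/2$ also have norm $o(1)$, and we absorb them into $E_k^\Sigma$. ∎

**Collision Removal:** Let $w=v\,a\,u\,a\,v'$, where $a$ is a letter and $u=u_1\cdots u_s$ with $s\le h-2$. Let $\Sigma'$ exclude every letter in the factor $aua$ or at distance less than $h$ from it. Draw distinct letters $\alpha,\alpha',c$ uniformly from $\Sigma'$, and put $\Sigma''=\Sigma'\setminus\{\alpha,\alpha',c\}$. Define

$$R(w)=\mathbb E\Big[v\big(\alpha ua+au\alpha'-\alpha u\alpha'+(a-\alpha)H(a-\alpha')\big)v'\Big],\tag{7}$$

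$$H=\Gamma^{\Sigma''}_{s+1}+\sum_{k=1}^su_1\cdots u_{k-1}(u_k-c)\,\Gamma^{\Sigma''}_{s-k+1}.$$

We claim that $R(w)\equiv w$. Each $\Gamma_j$ lies between centered letters, so (5) lets us replace it with $\Lambda^{\Sigma''}_{j-1}$. Averaging over $c$ turns $(u_k-c)\Lambda^{\Sigma''}_{s-k}$ into $u_k\Lambda_{s-k}-\Lambda_{s-k+1}$, now over the alphabet $\Sigma'\setminus\{\alpha,\alpha'\}$. So $H$ telescopes to $u$, and (7) becomes $w$.

Expanding (7) gives at most $8h$ products. Splitting each $\Gamma$ by (5) gives *error terms*, which contain an $E$, and *explicit terms*, which do not. We call the factor $\Lambda_{d-1}$ of an explicit term its *filler*.

No term shortens the word. In an explicit term, new letters are in no collision, old letters are not brought closer, and the chosen collision is destroyed. The error terms may create collisions, but these can be removed in turn.

**Lemma 5.** For $\Sigma$ omitting at most $2L$ letters, Lemma 4 holds with every $E_k^\Sigma$ supported on proper words.

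*Proof.* Let $F=(F^\Sigma)$ be a family in which $F^\Sigma$ is supported on improper words over $\Sigma$. Apply (7) to the lexicographically first collision of each word. Take $\Sigma'\subseteq\Sigma$ as large as allowed, and use the series of Lemma 4. We show that $\|RF\|\le\frac12\|F\|$.

Fix a length $n$ and a collision set $C$, and let $\mu$ be the corresponding maximum in the norm. An explicit term with index $d$ produces words of one length $n'\le n+d$ and one collision set, of size at most $|C|-1$. It adds at most $h+2$ cuts.

If the term erases $j$ letters, each output has at most $r^j$ preimages. The output has $j+n'-n\le2d$ new letters, so each preimage produces it with probability at most $e^{\eta d}r^{-(j+n'-n)}$. The term therefore contributes at most

$$|\kappa_d|e^{2\eta d}\,b^{h+2}B^{|C|-1}\mu$$

to the norm, where $\kappa_d$ is its coefficient. For the three terms without a filler, $e^\eta\le3K$ replaces $|\kappa_d|e^{2\eta d}$. By (3), all explicit terms together contribute at most $24hKb^{h+2}B^{|C|-1}\mu=\frac14B^{|C|}\mu$.

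An error term produces words $xyx'$, with $y$ coming from $E$. The words $x$ and $x'$ have fixed lengths and fixed collision sets, with at most $|C|$ collisions in total. The same count bounds the coefficient by $O(\mu)\,\omega(x)\bar E(y)\omega(x')$, where $\bar E$ is the envelope. By (4), the error terms contribute $o(1)B^{|C|}\mu$. Summing over $n$ and $C$ proves the contraction.

Starting from $E_k^\Sigma$, repeatedly keep the proper part and apply $R$ to the rest. The remainder tends to zero. The kept parts sum to an equivalent family with at most twice the original norm, and no word has been shortened. ∎

**The Weights:** For a proper word $w$, let $T(w)=\frac1r\sum_a\widehat{wa}$, where $\widehat{wa}=wa$ if $wa$ is proper. Otherwise $wa=vaua$ has exactly one collision, and we set $\widehat{wa}=R(wa)$. In this use of (7), we take the series of Lemma 5, and $\Sigma'$ omits exactly the letters of $aua$ and the last $L$ letters of $v$.

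Then $T(w)\equiv wU$, and $T(w)$ is supported on proper words longer than $w$. For the error terms, this holds because the inserted word is proper, has length at least $h$, and avoids all nearby letters. Define real weights on proper words recursively by

$$G(1)=1,\qquad G(x)=\sum_{|w|<|x|}G(w)\,T(w)(x).\tag{8}$$

### B. Analysis

Suppose the letter at position $j$ of a word last appeared at a position $i\ge j-L$. Call a position between $i$ and $j$ *new* if its letter has no earlier appearance at or after position $i-L$. Call $j$ *special* if such an $i$ exists and all positions in $[i+h-1,j-1]$ are new.

A fresh factor contains at most $h-1$ special positions. Indeed, let $j$ be the last of them. Its position $i$ precedes the factor. Every other special position of the factor repeats a letter within distance $L$, so it is not new and must lie in $[i+1,i+h-2]$.

**Lemma 6.** Fix $\sigma>0$ small enough in terms of $h$, and let $r$ be large. Then $G$ is positive on proper words. For every proper word $x=x^-a$, the ratio $\rho(x)=rG(x)/G(x^-)$ lies in $[\beta,K+2]$. Unless the last position is special, $|\rho(x)-1|\le\sigma$.

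*Proof.* Take $\sigma$ with $1-\sigma\ge e^{-\eta/2}$, and use induction on $|x|$. For proper words $vy$ shorter than $x$, the hypothesis and the count of special positions give

$$G(v)\,\omega(y)\le b\,e^{-\eta|y|/2}G(vy),\qquad G(vy)\le G(v)\big((K+2)/r\big)^{|y|}.\tag{9}$$

By (8), $G(x)$ equals $G(x^-)/r$ plus contributions from rewritten words $vaua$. Call a term of (7) *principal* if it is explicit and keeps both copies of $a$. Call all other terms *minor*.

*Step 1: minor terms.* Fix $v$ and an output $vy$. There are $O(1)$ choices of $s$ and of the term. By (9), each source word has weight $G(vau)/r=O(1)G(v)r^{-(s+2)}$.

Count preimages as in Lemma 5. By (3), an explicit term contributes $O(1)G(v)\omega(y)$. An error term contributes $o(1)G(v)\omega(y)$. If an explicit term erases $j$ letters including a copy of $a$, it has at most $r^{j-1}$ preimages, because the two copies are equal. Hence the contributions to $vy$ from this $v$ satisfy

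$$|\text{principal}|\le O(1)\,G(v)\omega(y),\qquad|\text{minor}|\le o(1)\,G(v)\omega(y).\tag{10}$$

Sum over the factorizations $x=vy$, applying (9) to $x^-$. The minor terms change $\rho(x)$ by $o(1)$.

*Step 2: principal terms.* A principal term outputs $x=vaya$. Here $y$ consists of $k\le h-2$ letters followed by a filler of length $d-1$, with $h\le d\le L/2$. The word $y$ avoids $a$, and the filler positions are new. So the last position of $x$ is special, and $x$ determines $v$. In the non-special case there are no principal terms, and we are done.

Now suppose $x=vaya$ has a special last position, with $a$ absent from $y$. Let $k_0\le h-2$ be the last index in $y$ that is not new, or 0 if there is none. Principal terms require $k_0\le k\le h-2$ and $h\le d\le L/2$, where $d=|y|+1-k$.

Fix such a $k$, and an $s$ with $k\le s\le h-2$. Consider the term that keeps $u_1\cdots u_k=y_1\cdots y_k$, and sum over the erased letters $u_{k+1},\dots,u_s$. For all but an $O(L/r)$ fraction of the choices, these letters are distinct and avoid the last $2L+1$ letters of $x$. For such a choice, each erased letter multiplies $G$ by $(1\pm\sigma)/r$. The filler takes its required value with probability $(1+o(1))r^{-(d-1)}$. The exceptional choices are negligible by (9). The term thus contributes

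$$\kappa_d^{(s-k+1)}\,G(vay_1\cdots y_k)\,r^{-d}\,(1+O(\sigma)).$$

New positions are not special, so $G(x^-)=G(vay_1\cdots y_k)\big((1\pm\sigma)/r\big)^{d-1}$. By the exponential decay in (3), the contribution to $\rho(x)$ is $\kappa_d^{(s-k+1)}+O(\sigma)$, uniformly in $d$. Summing over $s$ gives $\delta_d^{(h-1-k)}+O(\sigma)$.

The term with $c$ in place of $u_k$ can produce $x$ exactly when $k>k_0$. The same computation, with one more erased letter, gives $-\delta_d^{(h-1-k)}+O(\sigma)$.

Up to $O(\sigma)$, everything therefore cancels except the term with $k=k_0$. Hence $\rho(x)=1+O(\sigma)$, or $\rho(x)=1+\delta_d^{(h-1-k_0)}+O(\sigma)$ for some $d\ge h$. By Lemma 3, both values lie in $[\beta,K+2]$ when $\sigma$ is small. ∎

*Proof of Theorem 1.* For $n\ge1$, put

$$\mu_n=1+\sum_{|w|<n}G(w)\big(T(w)-w\big),$$

where the sum runs over proper words. By (8), $\mu_n$ is supported on proper words of length at least $n$, and it equals $G$ on words of length $n$. Let $\nu_n$ be its image under truncation to the first $n$ letters.

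For a pattern $Q$ of length $l$, let $\Phi_Q(w)$ be the probability that the record of $w$, continued by i.i.d. uniform letters, begins with $Q$. Extended linearly, $\Phi_Q$ respects $\equiv$ and satisfies $\Phi_Q(wU)=\Phi_Q(w)$. Hence $\Phi_Q(\mu_n)=\Phi_Q(1)=r^{-l}$. It follows that $\nu_n$ has total mass 1, and that $\Phi_Q(\nu_n)=r^{-l}$ whenever $n>(l-1)h$.

It remains to show that $\nu_n\ge0$. For a proper word $x$ of length $n$,

$$\nu_n(x)=G(x)+\sum_{|y'|\ge1}\mu_n(xy').$$

Each contribution to the sum comes from rewriting a word $vaua$ with $|vau|<n$, so $x=vy$ for some nonempty $y$. We have $\sum_{y'}\omega(yy')=O(\omega(y))$. By (10), the minor terms total $o(1)G(v)\omega(y)$.

In a principal term, the last letter of $y'$ must equal the first letter of $y$. So the principal terms total $O(1/r)G(v)\omega(y)$. Summing over $v$ with (9) gives $\nu_n(x)=(1+o(1))G(x)>0$, uniformly in $n$ and $x$.

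For each fixed large $r$, the $\nu_n$ are therefore probability measures on proper words. A subsequential limit as $n\to\infty$ is a proper random sequence with an i.i.d. uniform record. Lemma 1 completes the proof. ∎

## V. Shortest Superstrings and Privacy Guarantees

Ideal noise is both sufficient and necessary for the growth rate $r/h$.

**Theorem 2.** If an ideal noise exists, in particular if $r\ge r_0(h)$ or $h$ divides $r$, then for every $l\ge1$,

$$h\,(r/h)^l\ \le\ f_h(r,l)\ \le\ lh\big\lceil l\,(r/h)^l\ln r\big\rceil.$$

If none exists, then $\liminf_{l\to\infty}f_h(r,l)^{1/l}>r/h$.

*Proof.* The lower bound always holds, because each position starts at most $h^{l-1}$ patterns.

Take $lh$ symbols of an ideal noise. By properness, at most one occurrence of a given pattern starts among the first $h$ positions. Such an occurrence therefore exists with probability $(h/r)^l$. Concatenate $\lceil l(r/h)^l\ln r\rceil$ independent blocks of this kind. Each pattern is missed with probability less than $r^{-l}$, so some outcome contains them all.

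For the converse, suppose superstrings $w$ of length $(r/h)^le^{o(l)}$ exist for infinitely many $l$. Choose $Q$ uniformly. Let $I_1<\dots<I_l$ be its lexicographically first occurrence, with gaps $g_j=I_{j+1}-I_j$. These positions determine $Q$. Writing $\mathsf H$ for entropy, we obtain

$$\sum_{j<l}\big(\ln h-\mathsf H(g_j\mid I_1,\dots,I_j)\big)\le(l-1)\ln h-l\ln r+\ln|w|=o(l).$$

Each summand is nonnegative. Choose $J$ uniformly from $\{1,\dots,l\}$. By Pinsker's inequality, any fixed number of the gaps $g_J,g_{J+1},\dots$ are asymptotically i.i.d. uniform and independent of $I_J$.

Let $\nu$ be a weak limit point of the law of $w$ read from position $I_J$. Then $\nu$ has an i.i.d. uniform record and is invariant under one step of the reader.

If $w_{I_J+i}=w_{I_J+j}$ with $1\le i<j\le h$, then the gaps $(g_J,g_{J+1})=(j,1)$ are impossible, since $(i,j-i+1)$ would give an earlier occurrence. Hence positions $2,\dots,h+1$ carry distinct letters $\nu$-almost surely. Invariance under a step extends this to every window. Lemma 1 now gives an ideal noise. ∎

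**Theorem 3.** Every choice of replacement symbols satisfies $\epsilon\le\frac mh(ph/r)^l$. If an ideal noise exists, a data-independent choice achieves

$$\epsilon\ge1-\exp\Big(-\Big\lfloor\frac m{lh}\Big\rfloor\Big(\frac{ph}r\Big)^l\Big).$$

*Proof.* There are at most $mh^{l-1}$ admissible lists of positions. Each is fully replaced with probability $p^l$ and spells one pattern. Averaging over patterns gives the upper bound.

For the lower bound, align independent copies of the ideal noise with blocks of $lh$ samples. At each replaced position, write the aligned noise symbol. By the proof of Theorem 2, each block independently creates a given pattern with probability at least $p^l(h/r)^l$. ∎

For these alphabets and a fixed target $\epsilon\in(0,1)$, the required trace length is therefore $(r/(ph))^l$ up to a factor $O(l)$. For comparison, the guarantee in [1, Theorem 2] is at most $(mp+1)\big(1-(1-p)^h\big)^{l-1}/r^l$. Under i.i.d. noise, constant patterns force $\epsilon\le m\frac pr\big(1-(1-p/r)^h\big)^{l-1}$, as in [7]. Both expressions have an exponential base strictly smaller than $ph/r$.

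## VI. Conclusion

For every gap bound $h\ge2$ and every sufficiently large alphabet, a single stationary noise attains the counting bound for all patterns of all lengths. The divisibility condition that restricts first-order Markov noise is therefore no obstruction on these alphabets, and their shortest superstrings with gaps grow at the exponential rate $r/h$.

The proof gives neither a practical value of $r_0(h)$ nor an efficient sampler. We do not know whether an ideal noise exists for every $r\ge h$. The smallest unresolved case is $h=2$, $r=3$.

## References

[1] B. Guan, N. Takbiri, D. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Superstring-based sequence obfuscation to thwart pattern matching attacks," arXiv:2108.12336, 2021.

[2] J. N. Cooper and R. L. Graham, "Generalized de Bruijn cycles," arXiv:math/0402324, 2004.

[3] A. Alhakim, S. Butler, and R. Graham, "De Bruijn sequences with varying combs," *Integers*, vol. 14A, #A1, 2014.

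[4] J. D. Day, M. Kosche, F. Manea, and M. L. Schmid, "Subsequences with gap constraints: Complexity bounds for matching and analysis problems," arXiv:2206.13896, 2022.

[5] S. R. Blackburn, "The existence of $k$-radius sequences," arXiv:1101.1172, 2011.

[6] J. W. Jaromczyk, Z. Lonc, and M. Truszczyński, "Constructions of asymptotically shortest $k$-radius sequences," arXiv:1105.0654, 2011.

[7] G. R. Grimmett, T. M. Liggett, and T. Richthammer, "Percolation of arbitrary words in one dimension," arXiv:0807.1676, 2008.

[8] F. M. Dekking and P. Liardet, "On random walks in random scenery," *IMS Lecture Notes–Monograph Series*, vol. 48, pp. 47–52, 2006.

[9] A. E. Holroyd and T. M. Liggett, "Finitely dependent coloring," arXiv:1403.2448, 2014.

[10] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325, 1948.

[11] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, pp. 1151–1261, 2005.
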